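\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CP}{\mathcal{C}^*}
\newcommand{\Fl}{\underline{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sd}{sd}

\title{Classification Protocols with Disclosure\\ Independent of the Number of Documents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For e-discovery with linear classifiers, the critical points protocol of Dong, Hartline and Vijayaraghavan reveals as few non-responsive documents as any correct protocol. In the worst case it reveals all of them. We determine the size of this minimum when the documents' relevance scores are independent and do not thin out near the threshold, while all their other coordinates are adversarial. In dimension $n$ the expected disclosure is $O(n^{3/2})$ for any number of documents, and this is tight. If scores thin out with exponent $\alpha$, the answer is $\Theta(n^{1+\alpha/2})$. For samples from any distribution with a density and finite variance, the limiting disclosure is at most $4n^{3/2}$ for almost every threshold. We then give a protocol that gets below the number of critical points. It delivers every responsive document on all but a $\delta$ fraction of requests under a log-concave prior, and it discloses $O(n\log(n/\delta))$ others.
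\end{abstract}

\section{Introduction}

This paper asks how much privacy a defendant must give up to prove that she has fully answered a request for documents. We use the model of \citet{DHV22}. The defendant, Alice, holds $N$ documents, represented as points of $\R^n$. The plaintiff, Bob, can tell whether a document shown to him is responsive (positive) or not (negative), and some linear classifier agrees with his judgments. A trusted party, Trent, sees all the points but cannot label them. A court settles disputed labels.

\citet{DHV22} call a negative point \emph{critical} if the data stay linearly separable when its label alone is changed. In their \emph{critical points protocol}, Trent shows Bob the points that Alice reports as positive and the critical points of her report. The protocol has three guarantees besides running in polynomial time:
\begin{enumerate}
\item (Correct) No report of Alice keeps a positive point from Bob.
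\item (Truthful) No report leads to less disclosure than the true one.
\item (Minimal) Every correct protocol has to disclose the critical points.
\end{enumerate}
Minimality does not say that the disclosure is small. Every negative point can be critical, and \citet{BS25} show that exponentially many can be critical even with a constant margin. If such instances were typical, the best correct protocol would be no better than handing Bob the whole corpus.

We show that the disclosure is small whenever there is no gap between the two classes. Describe each document by its \emph{score}, the value of the true linear function on it, and by its \emph{content}, the remaining $n-1$ coordinates. An adversary fixes all the contents and a separate distribution for each score. We require only that the scores are independent and do not avoid either side of the threshold. Two parameters quantify this: an exponent $\alpha$, where a score falls within $s$ of the threshold with probability roughly proportional to $s^\alpha$, and a slack factor $\kappa$. Our main result is that the largest possible expected number of critical points is
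\[
\Theta_\alpha\big(\kappa\, n^{1+\alpha/2}\big).
\]
The bound does not involve $N$ or the geometry of the contents. The usual case is $\alpha=1$, where the upper bound is $16\kappa n^{3/2}$. A larger $\alpha$ means better separated classes, and it makes the disclosure \emph{larger}: borderline documents are what shield the other documents. (See Section~\ref{sec:count}.)

In the machine learning setting of independent samples, the condition on the scores can be dropped in the limit. For every distribution with a density and finite variance, every direction, and almost every threshold, the expected disclosure is at most $4n^{3/2}+o(1)$ as $N\to\infty$. (See Section~\ref{sec:ml}.)

No correct protocol can improve on these bounds, but a slight relaxation of correctness can. Given a log-concave prior on requests, our \emph{doubtful points protocol} discloses only the critical points that are within a logarithmic number of posterior standard deviations of the boundary. On every corpus, it is correct and truthful outside a set of requests of prior probability $\delta$. For $\alpha=1$ and constant $\kappa$ it discloses $O(n\log(n/\delta))$ negative points, and linear dependence on $n$ is necessary. (See Section~\ref{sec:bayes}.) We also obtain disclosure polylogarithmic in $N$ for norm-bounded Gaussian kernel classifiers. (See Section~\ref{sec:kernel}.)

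\paragraph{Related Work.}
\citet{DHSV24} give e-discovery protocols for non-realizable data, with guarantees in one dimension. \citet{BS25} bound worst-case disclosure by a leave-one-out dimension of the hypothesis class. For linear classifiers without a margin this dimension is infinite once $n\ge2$.

In active learning and selective classification, the critical points of both labels form the \emph{version space compression set} \citep{EW10}. \citet{WHE15} bound its size by $n$ times the disagreement coefficient, up to logarithmic factors. For hyperplanes through the origin this gives $n^{3/2}$ times logarithms under the uniform distribution on the sphere \citep{Han07} and under isotropic log-concave distributions \citep{BL13}. For general smooth distributions the limiting coefficient is $O(n)$ \citep{Fri09,Mah11} and can be of that order, so this route stops at $n^2$. These results concern identically distributed samples. We know of no earlier bound for adversarial contents.

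The exponent $1+\alpha/2$ is known in stochastic geometry. \citet{Kab21} derives it from exact formulas for convex hulls of rotation-invariant Poisson processes. Such hulls are known to arise as limits of random polytopes and cones \citep{DMR87,KMTT19}. Our upper bound has no rotational symmetry to work with. It combines three tools from elsewhere: one-at-a-time replacement, in the manner of the percolation comparisons of \citet{McD81}; the change of coordinates of \citet{Lew78}, extended to exponents below one by \citet{SZ01}; and the randomized Kaczmarz iteration \citep{SV09,LL10}. The analysis of the new protocol uses a leave-one-out bound for posterior sampling. Such bounds are known on average over the prior \citep{HKS94}, whereas we need one for each fixed request.

\section{Counting Critical Points: Definitions, Model and Guarantees}\label{sec:count}

The corpus $S=\{x_1,\dots,x_N\}\subset\R^n$ consists of distinct points. A \emph{request} is a non-constant affine function $f^*$ that does not vanish on $S$. It splits $S$ into positives $S_+$ and negatives $S_-$. A set $A\subseteq S$ is \emph{separable} if some affine function is positive on $A$ and negative on $S\setminus A$.

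\begin{definition}[\citealp{DHV22}]
The critical points of a separable set $A$ are
\[
\CP(A)=\{x\in S\setminus A: A\cup\{x\}\text{ is separable}\}.
\]
We write $\CP$ for $\CP(S_+)$.
\end{definition}

In the critical points protocol Alice reports a set $A$, and Trent sends $A\cup\CP(A)$ to Bob. If $A$ is not separable, or if one of Alice's labels is overturned, Trent sends all of $S$. (The original protocol may send less after an overturned label. The two versions agree on truthful reports.) Every false report is caught, by the following standard fact.

\begin{fact}\label{f:flip}
Let labelings be the sign vectors, with no zero entry, of $N$ non-constant affine functions of a parameter in an open convex set. Suppose their zero hyperplanes are distinct. For any two distinct labelings, there is a position where they differ such that flipping it in the first labeling gives a labeling.
\end{fact}
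\begin{proof}
Join the two regions by a generic segment. It crosses hyperplanes one at a time and each at most once. Take the first crossing.
\end{proof}

\citet{DHV22} prove that every correct protocol discloses $\CP$. So $|\CP|$ is the privacy loss of the optimal protocol, and our task is to estimate it.

Choose any affine coordinates $x=(\xi,t)\in\R^{n-1}\times\R$ in which $t=f^*(x)$. We call $t$ the \emph{score} and $z=(\xi,1)\in\R^n$ the \emph{content}. Affine functions of $x$ are then the functions $\beta t+v\cdot z$ with $\beta\in\R$ and $v\in\R^n$.

\begin{definition}[Spread]\label{d:spread}
Let $\kappa\ge1$ and $\alpha>0$. For a random variable $t$ with $\Pr[t=0]=0$, put
\[
F(s)=\Pr[-s\le t<0],\qquad \Fl(s)=\min\{F(s),\ \Pr[0<t\le s]\}.
\]
We call $t$ \emph{$(\kappa,\alpha)$-spread} if
\[
F(\theta s)\le\kappa\,\theta^\alpha\,\Fl(s)\qquad\text{for all } s>0 \text{ and }\theta\ge1.
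\]
A random corpus is $(\kappa,\alpha)$-spread for $f^*$ if, in some coordinates as above and conditionally on the contents, the scores are independent and each is $(\kappa,\alpha)$-spread.
\end{definition}

The condition is invariant under scaling, so different scores may have entirely different scales. Trent does not need to know the coordinates or the distributions. Every symmetric unimodal density is $(1,1)$-spread, and Corollary~\ref{c:logconcave} covers all log-concave densities. A symmetric score with $\Pr[|t|\le s]=\min\{1,s^\alpha\}$ is $(1,\alpha)$-spread. Some condition is needed: if the $\xi_i$ are distinct unit vectors and all scores are $\pm1$, every negative point is critical.

\begin{theorem}\label{t:main}
For every $\alpha>0$ there is a constant $C_\alpha$, with $C_1=16$, such that every $(\kappa,\alpha)$-spread corpus, of any size, satisfies
\[
\E|\CP|\le B:=C_\alpha\,\kappa\,n^{1+\alpha/2}.
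\]
Moreover $\E|\CP|^2\le5B^2$, and $\Pr[|\CP|\ge4kB]\le e^{-k}$ for every integer $k\ge1$.
\end{theorem}

Section~\ref{sec:lower} gives a matching lower bound. We derive the theorem from a statement about randomly rescaled vectors.

\begin{theorem}\label{t:hull}
For every $\alpha>0$ there is a constant $c_\alpha$, with $c_1=4$, such that the following holds. Let $z_1,\dots,z_N\in\R^n$ be arbitrary and let $t_1,\dots,t_N$ be independent and $(\kappa,\alpha)$-spread. Put $X_i=z_i/t_i$, $K_j=\conv(\{0\}\cup\{X_i:i\ne j\})$ and $\kappa'=3.2\kappa$. For all $\theta\ge1$,
\begin{align}
\sum_j\Pr[t_j<0,\ \theta X_j\notin K_j]&\le c_\alpha\kappa'\theta^\alpha n^{1+\alpha/2},\label{e:hull}\\
\sum_j\Pr[t_j<0,\ z_j\notin\cone K_j]&\le\kappa' n.\label{e:cone}
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Condition on the contents. We prove three claims.
\begin{enumerate}
\item \emph{If $x_j$ is critical then $X_j\notin\conv\{X_i:i\ne j\}$.}

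Let $f=\beta t+v\cdot z$ change the label of $x_j$ only. Then $f(x_i)/t_i=\beta+v\cdot X_i$ is positive for $i\ne j$ and negative for $i=j$.

\item \emph{If $x_j$ is critical then $X_j\notin K_j$ or $z_j\notin\cone K_j$.}

Suppose not. Then $X_j=\sum_{i\ne j}a_iX_i$ with $a\ge0$ and $\sum a_i\le1$. As $t_j<0$, also $-X_j=\sum_{i\ne j}b_iX_i$ with $b\ge0$, and $b\ne0$ because $z_j\ne0$. Thus $\sum(a_i+b_i)X_i=0$. Adding a suitable multiple of $a+b$ to $a$ writes $X_j$ as a convex combination of the others, contrary to the first claim.

By \eqref{e:hull} and \eqref{e:cone}, it follows that $\E|\CP|\le B$ with $C_\alpha=3.2(c_\alpha+1)$.

\item \emph{The count $M=|\CP|$ satisfies $\E[M(M-1)\cdots(M-k+1)]\le(kB)^k$.}

Color the documents independently and uniformly with $k$ colors. A critical point stays critical within its color class. Given the coloring, the classes are independent spread corpora, so the product of their numbers of critical points has mean at most $B^k$. An ordered $k$-tuple of distinct critical points receives the colors $(1,\dots,k)$ with probability $k^{-k}$, which gives the claim.
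\end{enumerate}
Since $B\ge1$, the case $k=2$ gives $\E M^2\le5B^2$. If $M\ge4kB$, the product in the third claim is at least $(3kB)^k$. Markov's inequality gives the tail bound.
\end{proof}

It remains to prove Theorem~\ref{t:hull}. We first treat a Poisson process, where scale invariance lets us choose good coordinates, and then compare the finite corpus with such a process. For a closed convex set $K\ni0$, let $\|x\|_K=\inf\{s>0:x\in sK\}\in[0,\infty]$. We use the Mecke formula and other basic properties of Poisson processes from \citet{LP17}.

\begin{lemma}\label{l:poisson}
Let $\nu$ be a measure on $\R^n\setminus\{0\}$ that is symmetric under $x\mapsto-x$, is finite outside the unit ball, and satisfies $\nu(sE)=s^{-\alpha}\nu(E)$ for $s>0$. Let $K$ be the closed convex hull of the origin and a Poisson process with intensity $\nu$. Then
\[
\E\,\nu(\R^n\setminus K)\le2c_\alpha n^{1+\alpha/2},
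\]
where $c_\alpha$ depends only on $\alpha$ and $c_1=4$.
\end{lemma}

\begin{proof}
By passing to a subspace, assume that the support of $\nu$ spans $\R^n$. By homogeneity, $\nu$ is the image of $\sigma(du)\,d\tau$ under $(u,\tau)\mapsto\tau^{-1/\alpha}u$, where $\tau>0$ and $\sigma$ is a finite symmetric measure on the unit sphere. The point $\tau^{-1/\alpha}u$ is outside $K$ exactly when $\tau<\|u\|_K^\alpha$. Hence
\begin{equation}\label{e:gauge}
\nu(\R^n\setminus K)=\int\|u\|_K^\alpha\,\sigma(du).
\end{equation}

\emph{Choosing coordinates.} The lemma is invariant under invertible linear maps $Q$. Such a map replaces $\sigma$ by the image of $|Qu|^\alpha\sigma(du)$ under $u\mapsto Qu/|Qu|$. The new total mass is at least $\|Q\|^\alpha\min_{|w|=1}\int|w\cdot u|^\alpha d\sigma$, and this minimum is positive. So some $Q$ of determinant one minimizes the total mass, and we may assume it is the identity. Differentiating along $Q=\exp(\varepsilon H)$ gives $\int u^{\top}Hu\,d\sigma=0$ for every traceless $H$. Thus $\int uu^{\top}d\sigma$ is a multiple of the identity, and after a dilation it is $2I$. Then $\sigma$ has mass $2n$. By symmetry and Cauchy--Schwarz, every $r\in\R^n$ satisfies
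\begin{equation}\label{e:iso}
\int(u\cdot r)_+^2\,d\sigma=|r|^2,\qquad\int(u\cdot r)_+\,d\sigma\le\sqrt n\,|r|.
\end{equation}
By \eqref{e:gauge}, it suffices to prove $\E\|r_0\|_K^\alpha\le c_\alpha n^{\alpha/2}$ for each fixed unit vector $r_0$.

\emph{Representing $r_0$.} List the Poisson points $(u_k,\tau_k)$ by increasing $\tau_k$, which we regard as time. Define
\[
a_k=(u_k\cdot r_{k-1})_+,\qquad r_k=r_{k-1}-a_ku_k,\qquad\text{so that}\qquad|r_k|^2=|r_{k-1}|^2-a_k^2.
\]
Let $r(\tau)$ be the residual at time $\tau$. It depends only on the arrivals up to that time, so the Mecke formula and \eqref{e:iso} give $\E|r(\tau)|^2=1-\int_0^\tau\E|r(s)|^2ds$. Hence $\E|r(\tau)|^2=e^{-\tau}$. In particular $r_k\to0$ almost surely, and $r_0=\sum_ka_ku_k$. Since $\tau_k^{-1/\alpha}u_k\in K$,
\[
\|r_0\|_K\le R:=\sum_ka_k\tau_k^{1/\alpha}.
\]
For $\alpha=1$, the Mecke formula and \eqref{e:iso} give
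\[
\E R\le\int_0^\infty\tau\sqrt n\,\E|r(\tau)|\,d\tau\le\sqrt n\int_0^\infty\tau e^{-\tau/2}d\tau=4\sqrt n.
\]
For general $\alpha$, let $N_l$ be the number of arrivals in $(l,l+1]$. Their coefficients have $\sum a_k^2\le|r(l)|^2$, so $R\le\sum_{l\ge0}(l+1)^{1/\alpha}\sqrt{N_l}\,|r(l)|$. Put $q=\max\{\alpha,2\}$. The variable $N_l$ is independent of $r(l)$ and is a sum of $n$ Poisson variables of mean $2$. So $\sqrt{N_l}$ has $L^q$ norm $O_\alpha(\sqrt n)$. Also $\E|r(l)|^q\le e^{-l}$, because $|r(l)|\le1$. The triangle inequality in $L^q$ gives $(\E R^q)^{1/q}=O_\alpha(\sqrt n)$.
\end{proof}

Next we show that a spread score resembles the first arrival of a Poisson process whose rate is random and may be zero.

\begin{lemma}\label{l:mixture}
If $t$ is $(\kappa,\alpha)$-spread, there is a measure $\omega$ on $(0,\infty)$ of mass at most one such that $G(s)=\int(1-e^{-\lambda s^\alpha})\,\omega(d\lambda)$ satisfies $G\le\Fl$ and $F\le\kappa'G$.
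\end{lemma}

\begin{proof}
Let $\Phi$ be the least concave majorant of $r\mapsto F(r^{1/\alpha})$ on $(0,\infty)$. For fixed $s$, Definition~\ref{d:spread} gives $F(r^{1/\alpha})\le\kappa\Fl(s)(1+r/s^\alpha)$ for all $r>0$. The right side is affine in $r$, so
\[
F(s)\le\Phi(s^\alpha)\le2\kappa\Fl(s).
\]
Thus $\Phi$ is concave, non-decreasing and bounded, with $\Phi(0+)=0$. Such a function has the form $\Phi(r)=\int\min\{1,\lambda r\}\,\omega_0(d\lambda)$, where $\omega_0$ has mass $\Phi(\infty)\le2\kappa$. Take $\omega=\omega_0/(2\kappa)$. The lemma follows from $(1-1/e)\min\{1,y\}\le1-e^{-y}\le\min\{1,y\}$ and $2/(1-1/e)<3.2$.
\end{proof}

Vectors $z_i=0$ play no role in Theorem~\ref{t:hull}, so we discard them. Let $F_i,\Fl_i,G_i,\omega_i$ be the objects associated with $t_i$. Build random sets $\Pi_i$, independently of each other and of the scores, as follows. With probability $G_i(\infty)$, the mass of $\omega_i$, call $i$ \emph{active} and draw $\lambda_i$ from the normalized measure $\omega_i$. For active $i$, let $\Pi_i$ consist of the points $z_i/\tau$, where $\tau$ runs over a Poisson process on $\R\setminus\{0\}$ with mean $\lambda_is^\alpha$ on each of $(0,s]$ and $[-s,0)$. For inactive $i$, let $\Pi_i$ be empty. Overall, each of these two intervals contains some $\tau$ with probability $G_i(s)$. Put
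\[
K'_j=\conv\Big(\{0\}\cup\bigcup_{i\ne j}\Pi_i\Big).
\]
This is a polytope, since only the two outermost points of each $\Pi_i$ matter.

\begin{lemma}\label{l:replace}
For every $j$ and every $y\in\R^n$, $\Pr[y\notin K_j]\le\Pr[y\notin K'_j]$.
\end{lemma}

\begin{proof}
Replace $X_i$ by $\Pi_i$ for one $i$ at a time. In a given step, condition on everything else, and let $K$ be the hull of the origin and the other points. We may assume $y\notin K$. Let $I_+$ and $I_-$ be the sets of positive and of negative $\tau$ for which $y\in\conv(K\cup\{z_i/\tau\})$. Since $0\in K$, each is empty or an interval with an endpoint at $0$.

Every point of $\conv\Pi_i$ lies between the origin and a single point of $\Pi_i$. So $y\in\conv(K\cup\Pi_i)$ only if one of the values $\tau$ defining $\Pi_i$ is in $I_+$ or $I_-$. By the union bound and $G_i\le\Fl_i$, this has probability at most
\[
\Pr[t_i\in I_+]+\Pr[t_i\in I_-]=\Pr\big[y\in\conv(K\cup\{X_i\})\big].\qedhere
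\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hull}]
Let $\gamma_j=\|{-z_j}\|_{K'_j}$. Apply Lemma~\ref{l:replace} conditionally on $t_j$, then Lemma~\ref{l:mixture} and $G_j(\theta s)\le\theta^\alpha G_j(s)$:
\[
\Pr[t_j<0,\ \theta X_j\notin K_j]\le\Pr[0<-t_j<\theta\gamma_j]\le\kappa'\theta^\alpha\,\E\,G_j(\gamma_j).
\]
Here $\E\,G_j(\gamma_j)$ is the probability that $j$ is active and that the outermost point $p$ of $\Pi_j$ with $\tau<0$ lies outside $K'_j$. By symmetry, it is also the probability of the same event for $\tau>0$.

In either event, $p$ is outside the hull of the origin and all other points of $\Pi=\bigcup_i\Pi_i$. Otherwise $p=(1-a)y+a\eta p$ with $y\in K'_j$, $a\in[0,1]$ and $\eta<1$, and then $p=\frac{1-a}{1-a\eta}\,y\in K'_j$. So $2\sum_j\E\,G_j(\gamma_j)$ is at most the expected number of points of $\Pi$ outside the hull of the origin and the other points.

Given the active indices and their rates, $\Pi$ is a Poisson process whose intensity $\nu$ satisfies the hypotheses of Lemma~\ref{l:poisson}. By the Mecke formula, the expected number just described is $\E\,\nu(\R^n\setminus K)\le2c_\alpha n^{1+\alpha/2}$. This proves \eqref{e:hull}.

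For \eqref{e:cone}, apply Lemma~\ref{l:replace} to $y=\varepsilon z_j$ and let $\varepsilon\to0$. The set $\cone K'_j$ is the span of the other active vectors, and $\Pr[t_j<0]\le\kappa'\Pr[j\text{ is active}]$. So the sum in \eqref{e:cone} is at most $\kappa'$ times the expected number of active vectors outside the span of the other active vectors. Such vectors are linearly independent, so there are at most $n$ of them.
\end{proof}

\subsection{Matching Lower Bounds}\label{sec:lower}

Since every correct protocol discloses $\CP$, the next theorem applies to all correct protocols.

\begin{theorem}\label{t:lower}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Let the documents $(\xi_i,t_i)$ be i.i.d., with $\xi_i$ uniform on the unit sphere of $\R^{n-1}$. Suppose that $\Pr[|t|\le s]\le s^\alpha$ and $\Pr[-s\le t<0\mid\xi]\ge a\min\{1,s^\alpha\}$ for all $s>0$. Then $\E|\CP|=\Omega_\alpha(a\min\{N,n^{1+\alpha/2}\})$.
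\item[(b)] If $\kappa\ge2$ and $n/\ln\kappa$ exceeds a constant depending on $\alpha$, some $(\kappa,\alpha)$-spread corpus has $\E|\CP|=\Omega_\alpha(\kappa n^{1+\alpha/2})$.
\end{enumerate}
\end{theorem}

Part (a) includes the $(1,\alpha)$-spread example after Definition~\ref{d:spread}. On that example the disclosure is therefore $\Theta_\alpha(\min\{N,n^{1+\alpha/2}\})$ for all $N$.

\begin{proof}
Let $d=n-1$ and $\psi(s)=-\ln\Pr[|g|\le s]$, where $g$ is standard normal. For i.i.d.\ documents with $\xi$ uniform on the sphere, and any $r>0$, we claim that
\begin{equation}\label{e:lower}
N\,\E\psi(|t|/r)\le d\quad\Longrightarrow\quad\E|\CP|\ge\frac N{24}\,\inf_\xi\Pr\big[-r\sqrt d/25\le t<0\mid\xi\big].
\end{equation}
Let $Z=\{v\in\R^d:|v\cdot\xi_i|<|t_i|\text{ for all }i<N\}$ and $h(\xi)=\sup_{v\in Z}v\cdot\xi$. For $v\in Z$, the function $t+v\cdot\xi$ labels the first $N-1$ documents correctly. So $x_N$ is critical if $-h(\xi_N)<t_N<0$.

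With probability at least $1/2$ we have $\sum_{i<N}\psi(|t_i|/r)\le2d$. Fix such an outcome. The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures \citep{Sid67}. So $Z$ has measure at least $e^{-2d}$ under $\mathcal N(0,r^2I)$, and hence volume at least $(2\pi r^2)^{d/2}e^{-2d}$. If $Z$ is unbounded then $h=\infty$ almost everywhere. Otherwise, since the unit ball has volume at most $(2\pi e/d)^{d/2}$, Urysohn's inequality gives $\E_\xi h\ge e^{-5/2}r\sqrt d$.

Let $\ell$ be the Lipschitz constant of the norm $h$, and let $\mathbf g$ be a standard Gaussian vector. Then $\E h(\mathbf g)\ge\ell\sqrt{2/\pi}$, while the Gaussian Poincar\'e inequality gives $\operatorname{Var}h(\mathbf g)\le\ell^2$. So $\E h(\mathbf g)^2\le3(\E h(\mathbf g))^2$. As $|\mathbf g|$ is independent of $\mathbf g/|\mathbf g|$, the same inequality holds on the sphere. By Paley--Zygmund, $h(\xi_N)\ge\frac12\E_\xi h>r\sqrt d/25$ with probability at least $1/12$. This proves \eqref{e:lower}.

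For (a), $\psi$ is decreasing, so $\E\psi(|t|/r)\le J r^\alpha$ with $J=\int_0^\infty\psi(s)\,\alpha s^{\alpha-1}ds<\infty$. Take $r^\alpha=d/(JN)$ in \eqref{e:lower}.

For (b), let $t$ be independent of $\xi$. With probability $2/\kappa$ draw it from the symmetric law with $\Pr[|t|\le s]=\min\{1,s^\alpha\}$, and otherwise set $t=-1$. Then $F(s)\le\min\{1,s^\alpha\}=\kappa\Fl(s)$, so $t$ is $(\kappa,\alpha)$-spread. Take $r=25/\sqrt d$. Since $\psi(s)=O(e^{-s^2/2})$ for $s\ge1$, the assumption on $n$ gives
\[
\E\psi(|t|/r)\le2Jr^\alpha/\kappa+\psi(\sqrt d/25)\le4Jr^\alpha/\kappa.
\]
For $N=\lfloor\kappa d/(4Jr^\alpha)\rfloor=\Omega_\alpha(\kappa n^{1+\alpha/2})$, the bound \eqref{e:lower} gives $\E|\CP|\ge N/48$.
\end{proof}

\section{Machine Learning Guarantees}\label{sec:ml}

We now apply these bounds to standard distributional models. We also bound the number of documents that the two legal teams must read.

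\subsection{Distributions of documents}

\begin{corollary}\label{c:logconcave}
Suppose that, given the contents, the scores are independent with log-concave densities, and each is positive with probability at least $\rho$. Then the corpus is $(e/\rho,1)$-spread, and $\E|\CP|\le44n^{3/2}/\rho$ for every $N$.
\end{corollary}

\begin{proof}
It suffices to treat a score with $\Pr[t>0]=\rho<1$. Let $f_0$ be its density at $0$, and put $g(s)=\min\{\rho,1-\rho,sf_0\}$. The tails are log-concave, so $\Pr[t>s]\le\rho e^{-sf_0/\rho}$ for all real $s$, and similarly for the lower tail. Hence $\Fl\ge(1-1/e)g$. The same inequality gives $F(s)\le(e-1)sf_0$ when $sf_0\le\rho$, and always $F\le1-\rho$. Hence $F\le(e-1)g/\rho$. Finally $g(\theta s)\le\theta g(s)$.
\end{proof}

This covers samples from any non-degenerate Gaussian and any request with a fraction $\rho$ of positives, since the content can be chosen independent of the score. For a large corpus, neither the shape of the distribution nor $\rho$ matters.

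\begin{theorem}\label{t:iid}
Let $S$ consist of $N$ independent samples from a distribution on $\R^n$ with a density and a finite second moment. Let $w$ be any unit vector. For almost every $c$ with respect to the law of $w\cdot x$, the request $f^*(x)=w\cdot x-c$ satisfies
\[
\limsup_{N\to\infty}\E|\CP|\le4n^{3/2}.
\]
\end{theorem}

\begin{proof}
Use orthogonal coordinates $x=(\xi,y)$ with $y=w\cdot x$, and let $p(\xi,y)$ be the density. Put $t=y-c$ and $z=(\xi,1)$. Almost every $c$ has three properties.
\begin{enumerate}
\item[(i)] The measure $\mu(dz)=p(\xi,c)\,d\xi$ is nonzero and $\int|z|\,d\mu<\infty$.
\item[(ii)] As $s\to0$, $\ s^{-1}\int_{c-s}^{c+s}\|p(\cdot,y)-p(\cdot,c)\|_{L^1}\,dy\to0$.
\item[(iii)] For some $\Gamma$, $\ \Pr[2^k\le|z|<2^{k+1},\,|t|\le s]\le\Gamma2^{-3k/2}s$ for all $k\ge0$ and $s>0$.
\end{enumerate}
Property (i) follows from Fubini's theorem, and (ii) from Lebesgue differentiation for $L^1$-valued functions. For (iii), the $k$th shell has probability $O(4^{-k})$. By the Hardy--Littlewood maximal inequality, the $k$th inequality with $\Gamma=1$ fails for a set of $c$ of Lebesgue measure $O(2^{-k/2})$. By Borel--Cantelli almost every $c$ has only finitely many failures, and each maximal function is finite almost everywhere. Fix such a $c$. Constants below may depend on $c$ and on the distribution, but not on $N$.

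Let $\nu_N$ be $N$ times the law of $z/(Nt)$, and let $K_N=\conv\{z_i/(Nt_i):i<N\}$. Let $H$ be the halfspace where the last coordinate is negative. By the first claim in the proof of Theorem~\ref{t:main},
\[
\E|\CP|\le\E Y_N,\qquad\text{where } Y_N=\nu_N(H\setminus K_N).
\]
Let $\nu$ be the image of $\mu(dz)\,d\tau$, $\tau\in\R$, under $(z,\tau)\mapsto z/\tau$. It satisfies the hypotheses of Lemma~\ref{l:poisson} with $\alpha=1$. Let $K$ be the hull in that lemma and $Y=\nu(H\setminus K)$. By symmetry $\E Y\le4n^{3/2}$. We show that $\E Y_N\to\E Y$.

\emph{Convergence in distribution.} Summing (iii) over $k\ge l$ gives, for all $R>0$ and $l\ge0$,
\begin{equation}\label{e:tail}
N\Pr\big[\,|z/(Nt)|>1/R,\ |z|\ge2^l\,\big]=O(R\,2^{-l/2}).
\end{equation}
By (ii), $N$ times the law of $(z,Nt)$ converges to $\mu(dz)\,d\tau$ in total variation on every strip of bounded $\tau$. With \eqref{e:tail} and (i), this shows that $\nu_N\to\nu$ in total variation outside the ball of radius $1/R$. By Poisson approximation, we can couple the two point sets so that they agree outside this ball with probability tending to one. If they agree and $K$ contains the ball of radius $2/R$, then $K_N=K$ and $|Y_N-Y|=o(1)$. The support of $\mu$ spans $\R^n$, so the origin is almost surely interior to $K$. Letting $R\to\infty$ shows that $Y_N\to Y$ in distribution.

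\emph{Uniform integrability.} Take neighborhoods $U_1,\dots,U_n$ of $n$ linearly independent points in the support of $\mu$. If they are small, there is $\varepsilon>0$ such that the hull of any choice of one point from each $U_k$ and each $-U_k$ contains the ball of radius $\varepsilon$. By (ii) there is $a>0$ with $\Pr[z\in U_k,\ 0<\pm t\le s]\ge as$ for all $s\le1$, all $k$ and both signs. Let $N\ge2$ and $s=R/N\le1$. With probability at least $1-2ne^{-aR/2}$, each of these $2n$ events occurs for some $i<N$. Then $K_N$ contains the ball of radius $\varepsilon/R$, and \eqref{e:tail} with $l=0$ gives $Y_N=O(R)$. Since also $Y_N\le N$, the variables $Y_N$ have uniformly exponential tails.
\end{proof}

\subsection{Labeling effort}

To limit manual review, \citet{DHV22} run their protocol on a sample and apply a learned classifier to the other documents, which can miss positives. On a spread corpus, little review is needed even to label every document exactly.

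\begin{corollary}
Suppose the corpus is $(\kappa,\alpha)$-spread for both $f^*$ and $-f^*$. Alice can determine $S_+$ by reading at most $2B(1+\ln N)$ documents in expectation. Bob can detect every false report by a check that reads at most $2B$ documents in expectation on the true report.
\end{corollary}

\begin{proof}
Following \citet{CAL94}, Alice goes through $S$ in random order and reads a document only if the earlier labels do not determine its label. The $k$th document is read only if it is critical, for $f^*$ or for $-f^*$, among the first $k$. By Theorem~\ref{t:main} and the random order, this has probability at most $2B/k$. Bob reads the documents, of either label, whose flip leaves the report separable. This suffices by Fact~\ref{f:flip}.
\end{proof}

\section{Doubtful Points Protocol: Definitions, Protocol and Guarantees}\label{sec:bayes}

A critical point must be disclosed because some request would make it positive. For most critical points, that set of requests turns out to be very small. We now exploit this with a prior.

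Write documents as $x=(\xi,y)$, where $y$ is a feature known to have positive weight, such as a keyword score. Normalize that weight to one, and put $z=(\xi,1)$. A request is then a vector $v\in\R^n$, with scores $y_i-v\cdot z_i$. Trent has a prior $\pi$ on requests with a log-concave density. For a report $A$, let $V(A)$ be the open polyhedron of requests that label $A$ positive and $S\setminus A$ negative. When $\pi(V(A))>0$, let $\pi_A$ be $\pi$ conditioned on $V(A)$. Fix $\delta\in(0,1/10]$.

\begin{definition}
For $x_i\notin A$, let $Y_i=v\cdot z_i-y_i$ with $v\sim\pi_A$. The \emph{confidence} of $x_i$ is $D_i=\E Y_i/\sd(Y_i)$. The \emph{doubtful points} of $A$ are
\[
T(A)=\big\{x_i\in\CP(A):\ D_i\le6\ln\big(2|\CP(A)|/\delta\big)\big\}.
\]
\end{definition}

\begin{algorithm}
\caption{Doubtful Points Protocol}\label{a:dpp}
\begin{algorithmic}[1]
\State Alice gives Trent the corpus $S$ and a report $A\subseteq S$.
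\State If $\pi(V(A))=0$, Trent releases $S$ to Bob and stops.
\State Trent releases $A\cup T(A)$. Bob labels these points, and the court settles any dispute.
\State If one of Alice's labels is overturned, Trent releases $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:bayes}
Algorithm~\ref{a:dpp} has the following guarantees.
\begin{enumerate}
\item[(a)] For every corpus there is a set of requests of prior probability at most $\delta$ outside which every false report leads to the release of $S$. Outside this set the protocol is correct and truthful.
\item[(b)] Fix any request in the support of $\pi$. If the corpus is $(\kappa,1)$-spread for it, with the contents $z_i$ above, then $\E|T(S_+)|=O(\kappa n\log(\kappa n/\delta))$.
\end{enumerate}
\end{theorem}

The exceptional set in (a) covers all reports at once, so Alice may know the request, the corpus and the prior. The proof uses two tools. Recall that log-concavity is preserved by conditioning on a convex set and by taking marginals.

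\begin{fact}[\citealp{Bor74}]\label{f:borell}
If a real random variable $W$ is log-concave and $\Pr[|W|\le a]\ge3/4$, then $\Pr[|W|>ra]\le e^{-r/2}$ for all $r\ge1$.
\end{fact}

\begin{lemma}\label{l:loo}
Let $\pi$ have a log-concave density on $\R^n$. Let $V$ be an intersection of finitely many open halfspaces with distinct boundaries, with $\pi(V)>0$. Let $V_{-j}$ be the intersection with the $j$th halfspace left out, and put $p_j=1-\pi(V)/\pi(V_{-j})$. Then $\sum_jp_j\le2n$.
\end{lemma}

We prove the lemma after the theorem.

\begin{proof}[Proof of Theorem~\ref{t:bayes}]
(a) Fix $A$ with $\pi(V(A))>0$, and write $V=V(A)$. Let $\widehat V$ be the set of requests that label $A$ positive and $T(A)$ negative. The report $A$ is false but accepted only for requests in $\widehat V\setminus V$. The sets $V(A)$ are disjoint, so it suffices to prove
\[
\pi(\widehat V)\le(1+\delta)\,\pi(V).
\]
For $s\ge0$, define the convex set
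\[
V_s=\{v\in\widehat V:\ Y_i(v)>-s\text{ for all }x_i\in\CP(A)\setminus T(A)\}.
\]
By Fact~\ref{f:flip}, $V_0$ equals $V$ up to a null set. The measure $\pi(V_s)$ is continuous in $s$ and increases to $\pi(\widehat V)$. If the inequality fails, there is therefore an $s$ with $\pi(V_s)=(1+\delta)\pi(V)$.

Take $x_i\in\CP(A)\setminus T(A)$, and let $m_i$ and $\sigma_i$ be the mean and standard deviation of $Y_i$ under $\pi_A$. By Chebyshev's inequality, $|Y_i-m_i|\le3\sigma_i$ has probability at least $8/9$ under $\pi_A$. So it has probability at least $8/(9(1+\delta))>3/4$ under $\pi$ conditioned on $V_s$. Under that measure, Fact~\ref{f:borell} and $m_i/\sigma_i>6\ln(2|\CP(A)|/\delta)$ show that $Y_i\le0$ has probability at most $\delta/(2|\CP(A)|)$. Summing over $i$ gives $\pi(V_s\setminus V)\le\frac\delta2\pi(V_s)<\delta\pi(V)$, a contradiction.

(b) Condition on the contents, and translate the requests so that the true one is $0$ and $y_i=t_i$. Let $\pi_j$ be the prior conditioned on the true labels of all documents except $x_j$. It is independent of $t_j$. Let $p_j$ be the probability that a request drawn from $\pi_j$ mislabels $x_j$. By Lemma~\ref{l:loo}, $\sum_jp_j\le2n$ for every outcome of the scores.

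Condition on the scores other than $t_j$. Let $W=v\cdot z_j$ with $v\sim\pi_j$, and choose $a_j$ with $\Pr[|W|\le a_j]=3/4$. One of the events $W>a_j$ and $W<-a_j$ has probability at least $1/8$. So $p_j\ge1/8$ either for all $t_j\in(0,a_j]$ or for all $t_j\in[-a_j,0)$. Hence
\begin{equation}\label{e:scales}
\sum_j\E\,\Fl_j(a_j)\le8\sum_j\E p_j\le16n.
\end{equation}

Fact~\ref{f:borell} gives $\E W^2\le a_j^2(1+\int_0^\infty2re^{-r/2}dr)=9a_j^2$. If $t_j\le-a_j$, then $\pi_{S_+}$ is $\pi_j$ conditioned on $W>t_j$, an event of probability at least $3/4$. So $\E W^2\le16a_j^2$ under $\pi_{S_+}$. Since $Y_j=W+|t_j|$, we get $\sd(Y_j)\le4a_j$ and $\E Y_j\ge|t_j|-4a_j$. Thus, for any fixed $L>0$, a negative point with $D_j\le L$ has $|t_j|\le4(L+1)a_j$. By the spread condition and \eqref{e:scales},
\[
\E\,\#\{j:t_j<0,\ D_j\le L\}\le4\kappa(L+1)\sum_j\E\,\Fl_j(a_j)\le64\kappa n(L+1).
\]
Take $L=6\ln(10B^2/\delta)$, where $B=16\kappa n^{3/2}$. If $|\CP|\le5B^2$, every doubtful point has $D_j\le L$. The remaining outcomes contribute at most $\E|\CP|^2/(5B^2)\le1$ to $\E|T(S_+)|$, by Theorem~\ref{t:main}. So $\E|T(S_+)|\le64\kappa n(L+1)+1$.
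\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:loo}]
Write the halfspaces as $\{Y_j>0\}$ with $Y_j$ affine. Let $\varphi$ be the density of $\pi$, let $\E_V$ denote expectation under $\pi$ conditioned on $V$, and put $\bar v=\E_Vv$. Shrink $V$ towards $\bar v$:
\[
V^\varepsilon=(1-\varepsilon)V+\varepsilon\bar v=\{v:\ Y_j(v)>\varepsilon Y_j(\bar v)\text{ for all }j\}.
\]
A change of variables, log-concavity, and two uses of Jensen's inequality give
\[
\frac{\pi(V^\varepsilon)}{\pi(V)}\ge(1-\varepsilon)^n\,\E_V\Big(\frac{\varphi(\bar v)}{\varphi(v)}\Big)^{\varepsilon}\ge(1-\varepsilon)^ne^{\varepsilon(\ln\varphi(\bar v)-\E_V\ln\varphi)}\ge1-n\varepsilon.
\]
The set $V\setminus V^\varepsilon$ is the union of the slabs $V\cap\{Y_j\le\varepsilon Y_j(\bar v)\}$. Any two overlap in measure $O(\varepsilon^2)$, since the hyperplanes are distinct and two-dimensional marginals of $\pi$ have bounded densities.

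For $p_j>0$, consider $Y_j$ under $\pi$ conditioned on $V_{-j}$. Let $G$ be its distribution function, so that $G(0)=p_j\in(0,1)$. Its density is continuous at $0$, with some value $f_j>0$. Letting $\varepsilon\to0$ above yields
\begin{equation}\label{e:conevol}
\sum_{j:\,p_j>0}\frac{f_j\,Y_j(\bar v)}{1-p_j}\le n.
\end{equation}
As $G$ is log-concave, $G(s)\le p_je^{sf_j/p_j}$. Integrating up to the point where this bound equals one,
\[
(1-p_j)\,Y_j(\bar v)=\int_0^\infty(1-G(s))\,ds\ge\frac{p_j}{f_j}\Big(\ln\frac1{p_j}-1+p_j\Big)\ge\frac{p_j(1-p_j)^2}{2f_j}.
\]
So the $j$th term of \eqref{e:conevol} is at least $p_j/2$.
\end{proof}

\subsection{Comparison, optimality and efficiency}

Let the $\xi_i$ be uniform on the sphere and the $y_i$ uniform on $[-1,1]$, all independent, and let $\pi$ be supported in the ball of radius $1/4$. For every request in the support, the corpus is $(4e,1)$-spread by Corollary~\ref{c:logconcave}, and Theorem~\ref{t:lower}(a) applies with $\alpha=1$ and $a=1/4$. For all $N\ge n^{3/2}$, the critical points protocol then discloses $\Theta(n^{3/2})$ negative points in expectation, while Algorithm~\ref{a:dpp} discloses $O(n\log(n/\delta))$.

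For $\delta\le1/32$, no deterministic protocol that is correct outside prior probability $\delta$ can guarantee $o(n)$ disclosure. Take $n$ linearly independent contents, independent $y_i$ uniform on $[-1,1]$, and the prior under which the $v\cdot z_i$ are independent and uniform on $[-\frac12,\frac12]$. Suppose the protocol is correct when the positives are $A$, and let $x_i\in A$. Then it must disclose $x_i$ when the positives are $A\setminus\{x_i\}$, or else Alice could behave identically in the two cases. If $y_i\le0$, the second labeling has at least the prior probability of the first. Since $\Pr[v\cdot z_i<y_i\le0]=1/16$, the expected disclosure is at least $(1/16-\delta)n$.

Trent needs the confidences only up to a constant factor. Indeed, (a) holds for any superset of $T(A)$, and (b) survives doubling the threshold. A positive log-concave variable has bounded kurtosis, and its standard deviation is at most a constant times its mean. So $O(\log(N/\delta))$ samples from $\pi_A$ give good enough estimates, by medians of means, with failure probability $\delta/N$. The protocol thus runs in randomized polynomial time, with this additional error, whenever $\pi_A$ can be sampled efficiently. This holds, for example, for rational data and a uniform prior on a rational polytope \citep{DFK91}.

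\section{Extensions to Kernel Classifiers}\label{sec:kernel}

For a strictly positive definite kernel, such as the Gaussian kernel, every labeling is separable. The kernel version of the critical points protocol then discloses the whole corpus. A bound on the norm repairs this on spread corpora.

Let $\phi$ be a feature map into a Hilbert space. For documents $(\xi,y)$, consider the classifiers $\sign(y-\langle v,\phi(\xi)\rangle)$ with $\|v\|<R$, and define $\CP$ relative to this class. By Fact~\ref{f:flip} the protocol remains correct and truthful, provided the documents define distinct hyperplanes. For the Gaussian kernel this always holds.

\begin{theorem}\label{t:kernel}
Let $\xi_1,\dots,\xi_N$ be arbitrary, with every $\phi(\xi_i)$ within distance $\varepsilon$ of a common $k$-dimensional subspace. Let $\|v^*\|<R$, and suppose the scores $t_i=y_i-\langle v^*,\phi(\xi_i)\rangle$ are independent and $(\kappa,1)$-spread, with densities at most $\Lambda$. Then
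\[
\E|\CP|\le26\,\kappa\,k^{3/2}+12R\Lambda\varepsilon N^2.
\]
\end{theorem}

\begin{proof}
Let $z_i$ be the projection of $\phi(\xi_i)$ on the subspace, and let $X_i=z_i/t_i$. Except with probability $12R\Lambda\varepsilon N$, all scores satisfy $|t_i|\ge6R\varepsilon$. Suppose they do, and let the classifier $v^*+u$ change the label of $x_j$ only. Then $\|u\|<2R$, and $\langle u,\phi(\xi_i)\rangle/t_i$ is below $1$ for $i\ne j$ and above $1$ for $i=j$. Projection changes each ratio by at most $1/3$. So $\langle u,X_i\rangle<4/3<\langle u,2X_j\rangle$ for all $i\ne j$, and $2X_j\notin K_j$. Apply \eqref{e:hull} in dimension $k$ with $\theta=2$.
\end{proof}

Consider the kernel $e^{-|\xi-\xi'|^2/2}$ on the unit ball of $\R^m$. Truncating its Taylor features at degree $l$ gives $k\le(l+1)^m$ and $\varepsilon^2\le1/(l+1)!$. For fixed $m$, $R$ and $\Lambda$ we can take $l=O(\log N)$, and the disclosure is $O(\kappa\log^{3m/2}N)$. \citet{Wan11} proves polylogarithmic bounds on the disagreement coefficient for very smooth boundaries, under assumptions on the density of the data. Here the points $\xi_i$ are arbitrary.

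\section{Discussion and Open Questions}

On a corpus with no gap at the decision boundary, the cost of proving that a production is complete depends on the dimension and not on the number of documents. In the usual case $\alpha=1$, correctness for every request costs $\Theta(n^{3/2})$ non-responsive documents. Correctness for most requests costs nearly linear in $n$.

All our results assume realizability, and three further questions remain. First, Theorem~\ref{t:iid} has no rate of convergence. It would be useful to know which distributions reach the limit at a corpus size polynomial in $n$. Second, Theorem~\ref{t:bayes}(b) needs the scores to be spread along the feature that normalizes the prior, whereas Theorem~\ref{t:main} allows any direction. We do not know whether this restriction, or the logarithmic factor, is necessary. Third, Theorem~\ref{t:bayes}(a) averages over the request. For a fixed request and a smooth distribution of documents, it is open whether nearly linear disclosure can give correctness with high probability over the corpus alone.

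\end{document}
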